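\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.7cm,right=2.7cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\Walk}{\mathsf{N}}
\newcommand{\Ber}{\mathsf{B}}
\newcommand{\Sph}{\mathsf{S}}

\title{A Search-to-Decision Reduction for Quasi-Cyclic Codes\\ with Quadratic Noise Loss,\\ and Worst-Case Hardness at High Noise}
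\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing bounds show that the syndrome of heavy noise under a random quasi-cyclic code is nearly uniform. Schemes such as HQC assume that the syndrome of light noise is pseudorandom. We derive this assumption from the hardness of decoding, at the price of a square root in the noise weight. Consider random binary quasi-cyclic codes of fixed index whose block size $t$ is a prime with primitive root $2$. An efficient distinguisher for weight $W$ per block gives an efficient decoder for weight $\sqrt W$, on the same code and with no additional samples. This holds for Bernoulli noise with $W\le t/4$, and for fixed-weight noise with $W=O(\sqrt{t\log t})$, which includes the asymptotic regime of HQC. The reduction also applies to every transitive code of linear distance with known automorphisms. In that generality, a better exponent than $1/2$ would give polynomial-time decoders for polynomially many random errors. We also reduce ordinary Learning Parity with Noise (LPN) to decoding random quasi-cyclic codes under independent noise of smaller bias. For polynomial index and noise rate $1/2-1/\poly(t)$, this bases quasi-cyclic decoding on the worst-case problem of Brakerski, Lyubashevsky, Vaikuntanathan and Wichs, which concerns unstructured balanced codes.
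\end{abstract}

\tableofcontents

\section{Introduction}

\par\textbf{Smoothing and Pseudorandomness.}
A noise distribution smooths a linear code when its syndrome is close to uniform. The amount of noise needed has been studied for statistical distance and for R\'enyi divergence \cite{DDRT23,PB23}. Yan and Ling \cite{YL24} treat random linear codes and then move to self-dual and quasi-cyclic codes, the latter being the ones used in practice.

Any such bound needs the entropy of the noise to reach the length of the syndrome, and public-key encryption works far below this level. The scheme HQC \cite{ABD18,HQC25}, selected by NIST for standardization, uses circulant blocks of size $t$ and noise of weight $\Theta(\sqrt t)$. Its security proof assumes that no efficient test can tell the syndrome from a uniform one. This is a decision problem, a computational form of smoothing in the language of \cite{AGN26}. The problem that has withstood decades of cryptanalysis is the search problem of recovering the noise.

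\medskip
\par\textbf{Security Reductions for Quasi-Cyclic Codes.}
Yan and Ling point to two kinds of proof that many code-based schemes lack: search-to-decision reductions and worst-case to average-case reductions. For unstructured random codes the first kind is classical \cite{FS96,AIK09}, and the second is known at high noise \cite{BLVW19,YZ21,DR22}.

The classical search-to-decision proofs use the independence of the entries of the parity-check matrix, so they fail for circulant matrices. The designers of HQC recorded this gap \cite{ABD18}. Bombar, Couvreur and Debris-Alazard \cite{BCD22} obtained a reduction for rings that split into small fields permuted by a Galois group. The ring of HQC is the product of $\F_2$ and one field of size $2^{t-1}$, and is not covered. The recent paper \cite{PCB26} applies that reduction to HQC after changing the block size, and arrives at a search problem with polynomially many samples. A different approach, adapted from lattices in \cite{BCD23}, succeeds for unstructured codes and stops short of structured ones.

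For worst-case hardness, the natural plan is to smooth a worst-case quasi-cyclic code. Bombar, Resch and Wiedijk \cite{BRW25} showed that the noise produced in this way can be far from independent, and left the existence of a reduction open.

\medskip
\par\textbf{Main Contributions.}
We give a reduction of each kind over the ring used by HQC, namely $\F_2[x]/(x^t+1)$ with $t$ prime and $2$ primitive modulo $t$.

The main result is Theorem~\ref{thm:qc}. Fix the index and the rate of a random quasi-cyclic code, and suppose that a distinguisher has advantage $\varepsilon$ at noise weight $W$ per block. Then noise of weight $w\le W$ per block, with $w=o(t)$, can be decoded with probability $\Omega(\varepsilon)-2^{-\Omega(t)}$. The decoder makes $\poly(t/\varepsilon)$ calls to the distinguisher and uses additional time
\[
(t/\varepsilon)^{O(1+w^2/W)}.
\]
The noise may be Bernoulli with $W\le t/4$, or of fixed weight with $W=O(\sqrt{t\log t})$. In particular, both decisional assumptions of HQC follow asymptotically from the hardness of decoding $t^{1/4}$ errors per block in a random quasi-cyclic code of index $3$ and rate $1/3$ (Corollary~\ref{cor:hqc}).

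The reduction works code by code. It applies equally to any transitive code of linear distance whose automorphisms are known. For that class the square root cannot be replaced by a higher power, unless all these codes can be decoded efficiently from polynomially many random errors (Theorem~\ref{thm:barrier}).

The second result is Theorem~\ref{thm:lpn}. It turns LPN in dimension $d<t$ into the decoding of a random quasi-cyclic code of any index $\ell$ under independent noise. For any $r<t$, the bias of the noise drops by a factor $4dr$ and the statistical error is at most $\ell t2^{-r}$. It follows that quasi-cyclic decoding, at polynomial index and a suitable noise rate $1/2-1/\poly(t)$, is at least as hard as the worst-case problem of \cite{BLVW19} on balanced codes (Corollary~\ref{cor:worst}). Reductions between general and quasi-cyclic decoding have also been studied in connection with NP-hardness \cite{ABP}. What we need here is a uniformly random quasi-cyclic code with independent noise.

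The main proof has three steps. A hybrid argument gives a function of the syndrome that is weakly sensitive to one coordinate. We then view the heavy noise as a sum of about $W/w$ copies of the light noise, and fix these copies greedily to strengthen the signal. When no further gain is possible, the signal is nearly constant in the next copy. It then detects an error at that coordinate, failing with probability $O(\frac wW\log\frac t\varepsilon)$. Finally, cyclic shifts carry the detector to the other coordinates, and information set decoding \cite{Pra62} finds the few errors that it misses.

The second step adapts Levin's proof of Yao's XOR lemma \cite{Lev87,GNW11}. We use a two-dimensional potential because the parity of the noise is public. Using a distinguisher to test positions of the error goes back to \cite{BCD23}, and translating a distinguisher to maximize its advantage appears in \cite{GV26}. Moving a bit decoder by automorphisms is standard in the study of capacity-achieving codes \cite{KKM17}.

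Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fixed} proves the reduction for a fixed code, and Section~\ref{sec:qc} applies it to random quasi-cyclic codes. Section~\ref{sec:worst} contains the reductions from LPN and from the worst case.

The main result differs from \cite{BCD22,PCB26} in three ways: (a) it applies to the unmodified ring of HQC; (b) it needs no additional samples, so the search problem is quasi-cyclic syndrome decoding itself; (c) it does not preserve the noise weight, whereas the reduction of \cite{BCD22} does. Because of (c) and of the polynomial overhead, it gives no useful bound for the concrete parameter sets of HQC.

\section{Preliminary}
\label{sec:prelim}

All codes are binary and linear. The length is $n=\ell t$, and the coordinates are split into blocks $I_1,\dots,I_\ell$ of size $t$. For $J\subseteq[\ell]$, let $I_J$ be the union of the blocks in $J$. Let $E_J$ be the space of vectors that are supported on $I_J$ and have even weight in every block, and put $E=E_{[\ell]}$. We write $\one_i$ for the $i$-th unit vector and $U_V$ for a uniform element of $V$. Random vectors that appear in a sum are independent.

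Until the end of Section~\ref{sec:qc}, the index $\ell$ and the parameter $\delta$ below are constants, and $t$ is large. Implied constants and the degrees of polynomials may depend on $\ell$ and $\delta$.

\subsection{Quasi-Cyclic and Admissible Codes}

We identify $\F_2^t$ with $\Ring=\F_2[x]/(x^t+1)$. Call $t$ a \emph{primitive prime} if it is an odd prime and $2$ generates $(\mathbb Z/t\mathbb Z)^\times$. In that case $\Ring$ is the direct sum of two ideals. One consists of the zero and all-one vectors. The other is the ideal $\K$ of even-weight vectors, which is a field with $2^{t-1}$ elements.

\begin{definition}[Random Quasi-Cyclic Code]
\label{def:qc}
Let $1\le k<\ell$. A random quasi-cyclic code of type $(\ell,k)$ is the kernel in $\Ring^\ell$ of $H=[\,\mathrm{Id}_{\ell-k}\mid A\,]$, where the entries of $A\in\Ring^{(\ell-k)\times k}$ are independent and uniform. We also allow each entry to be conditioned on a prescribed parity of its weight.
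\end{definition}

The reduction uses only the following properties of a code.

\begin{definition}[Admissible Code]
Let $0<\delta<1$. A code $C\subseteq\F_2^n$ is \emph{$\delta$-admissible} if the following hold for some known $\kappa\in[\ell]$.
\begin{itemize}
\item[(A1)] For any two coordinates $i,j$ of one block, we are given a coordinate permutation that preserves $C$, maps every block to itself, and takes $j$ to $i$.
\item[(A2)] $E\subseteq C+E_J$ whenever $|J|=\ell-\kappa+1$.
\item[(A3)] If $|J|=\kappa$, every codeword of weight at most $\delta t$ on $I_J$ is constant on each of the $\ell$ blocks.
\end{itemize}
\end{definition}

A transitive code of distance greater than $\delta n$, given with its automorphisms, is $\delta$-admissible with $\ell=\kappa=1$.

\subsection{Noise Distributions and Decoding Problems}

We use three kinds of noise on $\F_2^n$.
\begin{itemize}
\item \emph{Bernoulli noise} $\Ber_w$ has independent coordinates, each equal to $1$ with probability $w/t$.
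\item \emph{Fixed-weight noise} $\Sph_w$ is uniform among the vectors of weight $w$ in every block.
\item \emph{Random walk noise} $\Walk_{\vm}$, for $\vm\in\mathbb Z_{\ge0}^\ell$, is a sum of independent unit vectors, $m_b$ of which have a uniform position in $I_b$.
\end{itemize}
Random walk noise was used for smoothing in \cite{BLVW19}. We need it because $\Walk_{\vm}+\Walk_{\vm'}$ has the law of $\Walk_{\vm+\vm'}$. Inequalities between integer vectors are meant entrywise.

A \emph{distinguisher} $D$ is a randomized algorithm that receives a parity-check matrix and a syndrome, and outputs a bit. For a fixed matrix $H$ and a random vector $X$, put
\[
\Adv_H(X)=\Pr[D(H,HX)=1]-\Pr[D(H,H(X+U_E))=1].
\]
This quantity lies in $[-1,1]$ and is linear in the law of $X$.

\begin{definition}[Quasi-Cyclic Syndrome Decoding]
Let $H$ be as in Definition~\ref{def:qc}. The search problem $\mathrm{QCSD}(\ell,k,X)$ is to recover $X$ from $(H,HX)$. The advantage of $D$ for the decision problem $\mathrm{DQCSD}(\ell,k,X)$ is $|\E_H\Adv_H(X)|$.
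\end{definition}

Here $HE=\K^{\ell-k}$, so $H(X+U_E)$ is uniform among the syndromes with the same block parities as $HX$. For fixed-weight noise these parities are known in advance, and DQCSD is the decision problem ``with parity'' of \cite{HQC25}. For Bernoulli noise with $W\le t/2$, the vector $\Ber_W+U_E$ is within statistical distance $\ell e^{-2W}$ of uniform.

\subsection{Estimation by Sampling}

\begin{definition}[Score]
Fix $H$ and $D$. A \emph{score} is a function $f:\F_2^n\to[-\frac12,\frac12]$ with the following property. Given $Hx$, one can sample a variable in $[-\frac12,\frac12]$ with mean $f(x)$, in polynomial time and with two calls to $D$.
\end{definition}

Let $Y$ be a random vector that we can sample. By Hoeffding's inequality, $\E f(x+Y)$ can be estimated from $Hx$ to within $\xi$, except with probability $\tau$, using $O(\xi^{-2}\log(1/\tau))$ calls to $D$. When we say that an object \emph{can be found}, the procedure may fail with probability $1/(200\ell)$. All estimates inside such a procedure are repeated often enough for a union bound, and we then treat them as accurate. The reductions are given a lower bound $\varepsilon$ on the advantage.

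\section{Search to Decision Reduction for a Fixed Code}
\label{sec:fixed}

In this section $C$ is a fixed code with parity-check matrix $H$, and $D$ is a fixed distinguisher.

\subsection{Reduction for Random Walk Noise}

We first isolate two coordinates to which the distinguisher is sensitive.

\begin{lemma}[Hybrid Lemma]
\label{lem:hybrid}
Suppose that $|\Adv_H(\Walk_{\vm})|\ge\varepsilon$, that the entries of $\vm$ are at most $t$, and that $E\subseteq C+E_J$. With $\poly(t/\varepsilon)$ time and calls to $D$, one can find a block $b\in J$, distinct coordinates $i,i'\in I_b$ and a score $f$ such that
\begin{equation}
\label{eq:odd}
f(x+\one_i+\one_{i'})=-f(x)\quad\text{for all }x,
\end{equation}
and $|\E f(\Walk_{\vm})|\ge\varepsilon/(2n)$.
\end{lemma}

\begin{proof}
Take a basis $p_1,\dots,p_M$ of $E_J$ in which every vector is the sum of two unit vectors of one block. Let $V_j$ be the span of $p_1,\dots,p_j$, and put $\varphi_j(x)=\Pr[D(H,H(x+U_{V_j}))=1]$. The function
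\[
f_j(x)=\varphi_{j-1}(x)-\varphi_j(x)=\tfrac12\bigl(\varphi_{j-1}(x)-\varphi_{j-1}(x+p_j)\bigr)
\]
is a score, and $f_j(x+p_j)=-f_j(x)$. Since $HE_J=HE$, we have
\[
\sum_{j=1}^M\E f_j(\Walk_{\vm})=\Adv_H(\Walk_{\vm}).
\]
Some term therefore has absolute value at least $\varepsilon/n$. Estimate every term to within $\varepsilon/(4n)$, and choose the one whose estimate is largest in absolute value.
\end{proof}

The signal of this score is weak, and for an individual noise vector it can have either sign. The next lemma makes it reliable for lighter noise. Once a block $b$ is fixed, $\vm^-$ denotes $\vm$ with its $b$-th entry decreased by one.

\begin{definition}[Detector]
Let $\vw$ have positive entries. An \emph{$\eta$-detector} for block $b$ and noise $\Walk_{\vw}$ consists of a coordinate $i\in I_b$ and a randomized test $T(x)\in\{0,1\}$, computed from $Hx$, such that
\[
\Pr[T(\Walk_{\vw})=1]\le\eta
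\qquad\text{and}\qquad
\Pr[T(\one_i+\Walk_{\vw^-})=0]\le\eta .
\]
\end{definition}

\begin{lemma}[Amplification Lemma]
\label{lem:amplify}
Let $f$ be a score that satisfies \eqref{eq:odd} for some $i,i'\in I_b$, and let $|\E f(\Walk_{\vm_0})|\ge\gamma$ with $0<\gamma\le1/3$. Let $0<\lambda<1$ and let $\vw$ have positive entries. Suppose that the entries of $\vm_0$ are at most $t$ and that
\[
\vm_0\ \ge\ \frac{8\ln(1/\gamma)}{\lambda}\,\vw .
\]
Then one can find a $28\lambda$-detector for block $b$ and noise $\Walk_{\vw}$. Finding it and running it each take $\poly(t,1/\gamma,1/\lambda)$ time and calls to $D$.
\end{lemma}

\begin{proof}
A \emph{state} is a pair $(z,\vm)$, where $z\in\F_2^n$ and $\vm$ has positive entries. Here $z$ is the part of the noise that has been fixed, and $\Walk_{\vm}$ is the part that is still random. Define
\[
v(z,\vm)=\bigl(\E f(z+\Walk_{\vm}),\ \E f(z+\one_i+\Walk_{\vm^-})\bigr)\in\mathbb R^2,
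\qquad
\Phi(z,\vm)=\|v(z,\vm)\|_2^2\le1 .
\]
If $\vm\ge2\vw$ and $\va\in\{\vw,\vw^-\}$, the additivity of random walk noise gives
\begin{equation}
\label{eq:martingale}
\E_{x\sim\Walk_{\va}}\,v(z+x,\vm-\va)=v(z,\vm).
\end{equation}

\emph{The greedy search.} Start from $(0,\vm_0)$, where $\Phi\ge\gamma^2$. In a state $(z,\vm)$, draw independent samples $x\sim\Walk_{\va}$ for both choices of $\va$. Draw enough of them that a given event of probability at least $\lambda\gamma^2$ is hit, up to the allowed failure probability. Estimate $\Phi=\Phi(z,\vm)$ and every $\Phi'=\Phi(z+x,\vm-\va)$ to within $\xi=\lambda\gamma^2/8$. If the estimate of some $\Phi'$ is at least $1+\lambda$ times the estimate of $\Phi$, move to that state. Otherwise stop.

As long as $\Phi\ge\gamma^2$ we have $\xi\le\lambda\Phi/8$. Every move then satisfies
\[
\Phi'\ge(1+\lambda)(\Phi-\xi)-\xi\ge(1+\lambda/2)\Phi .
\]
So $\Phi\ge\gamma^2$ holds throughout. Since $\ln(1+\lambda/2)\ge\lambda/3$, there are at most $6\ln(1/\gamma)/\lambda$ moves. Each move subtracts at most $\vw$ from $\vm$, so $\vm\ge2\vw$ in every state that we visit.

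\emph{The final state.} Let $(z,\vm)$ be the state where the search stops, and write $v(z,\vm)=(v_0,v_1)$. A sample with $\Phi'\ge(1+2\lambda)\Phi$ would have caused a move, because
\[
(1+2\lambda)\Phi-\xi\ge(1+\lambda)(\Phi+\xi).
\]
Hence such samples have probability at most $\lambda\gamma^2$, for both choices of $\va$. By \eqref{eq:martingale} and $\Phi'\le1$,
\begin{equation}
\label{eq:variance}
\E_{x\sim\Walk_{\va}}\bigl\|v(z+x,\vm-\va)-v(z,\vm)\bigr\|_2^2
=\E\Phi'-\Phi\le2\lambda\Phi+\lambda\gamma^2\le3\lambda\Phi .
\end{equation}

Put $g(x)=\E f(z+x+\Walk_{\vm-\vw})$, which can be estimated from $Hx$. The first entry of $v(z+x,\vm-\vw)$ is $g(x)$. Since $(\vm-\vw^-)^-=\vm-\vw$, the second entry of $v(z+x,\vm-\vw^-)$ is $g(\one_i+x)$. Also $g(\one_{i'}+x)=-g(\one_i+x)$ by \eqref{eq:odd}. Let $\rho=\sqrt\Phi\ge\gamma$. By \eqref{eq:variance} and Chebyshev's inequality, each of the bounds
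\[
|g(\Walk_{\vw})-v_0|\le\frac\rho3,\qquad
|g(\one_i+\Walk_{\vw^-})-v_1|\le\frac\rho3,\qquad
|g(\one_{i'}+\Walk_{\vw^-})+v_1|\le\frac\rho3
\]
fails with probability at most $27\lambda$.

\emph{The detector.} We have
\[
\max\{|v_0-v_1|,\,|v_0+v_1|\}=|v_0|+|v_1|\ge\rho .
\]
Compute estimates $\hat v_0,\hat v_1$ to within $\gamma/40$. Let $\hat v_*$ be whichever of $\hat v_1$ and $-\hat v_1$ is farther from $\hat v_0$, so that $|\hat v_0-\hat v_*|\ge0.95\rho$. The coordinate of the detector is $i$ in the first case and $i'$ in the second.

The test $T(x)$ estimates $g(x)$ to within $\gamma/40$, with failure probability at most $\lambda$. It outputs $1$ when the estimate is closer to $\hat v_*$ than to $\hat v_0$. Since $\rho/3+\rho/20<0.95\rho/2$, each of its two error probabilities is at most $27\lambda+\lambda$.
\end{proof}

The detectors will locate most of the errors inside a small set of coordinates. A variant of Prange's algorithm \cite{Pra62} then finishes the decoding.

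\begin{lemma}[Decoding with a Hint]
\label{lem:isd}
Let $C$ be $\delta$-admissible, let $1\le\bar w\le\delta t/(8\ell)$, and let $e$ have weight at most $\bar w$ in every block. Then no other vector with block weights at most $\bar w$ has syndrome $He$.

Suppose that we are given $He$, a set $J$ of $\kappa$ blocks, and a set $F\subseteq I_J$ with $|F|\le\delta t/4$. Suppose that $e$ has at most $\mu$ nonzero coordinates in $I_J\setminus F$. Then $e$ can be recovered with probability at least $5/6$ in time $2^{O(\mu)}\poly(t)$.
\end{lemma}

\begin{proof}
Two such vectors with the same syndrome differ by a codeword of weight at most $2\ell\bar w\le\delta t<t$. This codeword is zero by (A3).

Choose a uniform subset $F'\subseteq I_J$ of size $\lfloor\delta t/2\rfloor$. At most $\min\{\mu,\delta t/8\}$ errors lie in $I_J\setminus F$. The set $F'$ contains all of them with probability at least
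\[
\left(\frac{\lfloor\delta t/2\rfloor-\delta t/8}{\ell t}\right)^{\mu}\ge\left(\frac{\delta}{4\ell}\right)^{\mu}.
\]
Solve the linear system $Hx=He$ with $x$ equal to zero on $I_J\setminus(F\cup F')$. When $F'$ contains the missing errors, $e$ is a solution. By (A3), any other solution differs from $e$ by a vector that is constant on each block. Complementing the blocks of $x$ that have weight above $t/2$ therefore gives $e$.

By the first paragraph we can recognize $e$. Repeating the trial $\lceil2(4\ell/\delta)^\mu\rceil$ times succeeds with probability at least $1-\exp(-2)>5/6$.
\end{proof}

With $F=\emptyset$ and $\mu=\ell\bar w$, the lemma decodes in time $2^{O(\bar w)}\poly(t)$ without using $D$. We call this \emph{plain decoding}.

\begin{theorem}[Search to Decision for Random Walk Noise]
\label{thm:walk}
Let $C$ be $\delta$-admissible and $\bar w\le\delta t/(8\ell)$. Let the entries of $\vm$ lie in $[W,t]$, where $W>0$, and let the entries of $\vw$ lie in $[1,\bar w]$. If $|\Adv_H(\Walk_{\vm})|\ge\varepsilon$, then $e\sim\Walk_{\vw}$ can be recovered from $He$ with probability at least $1/3$. The algorithm makes $\poly(t/\varepsilon)$ calls to $D$ and uses additional time $(t/\varepsilon)^{O(1+\bar w^2/W)}$.
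\end{theorem}

\begin{proof}
Put
\[
\gamma=\frac{\varepsilon}{2n},\qquad \lambda=\frac{8\bar w\ln(1/\gamma)}{W},\qquad \eta=28\lambda .
\]
A running time of $2^{O(\eta\bar w)}\poly(t/\varepsilon)$ is within the claimed bound. If $\eta>\delta/(16\ell)$, plain decoding achieves it. So assume that $\eta\le\delta/(16\ell)$.

We first find $\eta$-detectors for $\kappa$ different blocks. While fewer than $\kappa$ blocks have a detector, there are $\ell-\kappa+1$ blocks without one. By (A2), Lemma~\ref{lem:hybrid} applies to this set of blocks, and Lemma~\ref{lem:amplify} then gives a detector for one of them. Since $1/\lambda\le t$, the cost is $\poly(t/\varepsilon)$. With probability at least $0.99$ we obtain detectors $(i_b,T_b)$ for all $b$ in a set $J$ of size $\kappa$. This stage does not use $He$.

For $b\in J$ and $j\in I_b$, let $\sigma_j$ be the automorphism from (A1) that takes $j$ to $i_b$. If $y$ is any vector with $Hy=He$, then $H\sigma_jy=H\sigma_je$. So we can compute
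\[
F=\{\,j\in I_b:\ b\in J,\ T_b(\sigma_je)=1\,\}.
\]

The vector $\sigma_je$ has the law of $\Walk_{\vw}$. Hence $\E|F|\le\eta\ell t\le\delta t/16$.

Now consider one of the unit vectors whose sum is $e$, drawn in a block $b\in J$. Conditioned on its position being $j$, the vector $\sigma_je$ has the law of $\one_{i_b}+\Walk_{\vw^-}$. Its position therefore lies outside $F$ with probability at most $\eta$. It follows that the expected number of errors in $I_J\setminus F$ is at most $\eta\ell\bar w$.

By Markov's inequality, with probability at least $1/2$ we have both $|F|\le\delta t/4$ and at most $\mu=4\eta\ell\bar w$ errors in $I_J\setminus F$. Lemma~\ref{lem:isd} then applies. The overall success probability is at least $0.99\cdot\frac12\cdot\frac56>\frac13$.
\end{proof}

\subsection{Reduction for Bernoulli and Fixed-Weight Noise}

Bernoulli noise is a mixture of random walk noises. Fixed-weight noise is not, but it is a combination of them with signed coefficients. This is enough, because the advantage is linear.

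\begin{lemma}[Expansion in Random Walks]
\label{lem:expand}
Let $1\le W\le t/4$. Put $L=1$ if $X=\Ber_W$, and $L=\exp(4\ell W^2/t)$ if $X=\Sph_W$. There are real numbers $c_{\vm}$ such that $\mathrm{Law}(X)=\sum_{\vm}c_{\vm}\,\mathrm{Law}(\Walk_{\vm})$ and
\[
\sum_{\vm}|c_{\vm}|\le L,\qquad
\sum_{\vm\notin[W/2,\,2W]^\ell}|c_{\vm}|\le2\ell L\exp(-W/16).
\]
\end{lemma}

\begin{proof}
Let the entries of $\vm$ be independent Poisson variables with mean
\[
\Lambda=-\tfrac t2\ln(1-2W/t)\in[W,\,1.39W].
\]
The numbers of visits to the individual coordinates are then independent Poisson variables with mean $\Lambda/t$. Each is odd with probability $(1-\exp(-2\Lambda/t))/2=W/t$. So this mixture is $\Ber_W$, and the tail estimate is the Chernoff bound.

For fixed weight, consider one block first. Let $s_j$ be the uniform law on vectors of weight $j$. Adding a random unit vector gives
\[
s_1*s_j=(1-j/t)\,s_{j+1}+(j/t)\,s_{j-1},
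\qquad\text{so}\qquad
s_{j+1}=\frac{t\,s_1*s_j-j\,s_{j-1}}{t-j}.
\]
This is the recurrence of the Krawtchouk polynomials. It defines coefficients with $s_j=\sum_{m\le j}c_{j,m}\,s_1^{*m}$. Put $M_j=\sum_m|c_{j,m}|2^{j-m}$. Then $M_0=M_1=1$, and for $1\le j\le t/4$,
\[
M_{j+1}\le\frac{tM_j+4jM_{j-1}}{t-j}\le\Bigl(1+\frac{8j}t\Bigr)\max\{M_j,M_{j-1}\}.
\]
Hence $M_W\le\exp(4W^2/t)$.

For $\ell$ blocks take $c_{\vm}=\prod_bc_{W,m_b}$, supported on $[0,W]^\ell$. Then $\sum_{\vm}|c_{\vm}|\,2^{\sum_b(W-m_b)}\le L$. This gives the first bound. It also shows that the terms with some $m_b<W/2$ contribute at most $L2^{-W/2}$.
\end{proof}

\begin{theorem}[Search to Decision for Admissible Codes]
\label{thm:fixed}
Let $C$ be $\delta$-admissible, and let $1\le w\le W\le t/4$ be integers with $w=o(t)$. Let $(X_w,X_W)$ be either
\begin{itemize}
\item[(a)] $(\Ber_w,\Ber_W)$, or
\item[(b)] $(\Sph_w,\Sph_W)$, where $W=O(\sqrt{t\log t})$.
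\end{itemize}
If $|\Adv_H(X_W)|\ge\varepsilon$, then $e\sim X_w$ can be recovered from $He$ with probability $\Omega(1)$. The algorithm makes $\poly(t/\varepsilon)$ calls to $D$ and uses additional time $(t/\varepsilon)^{O(1+w^2/W)}$.
\end{theorem}

\begin{proof}
In both cases the number $L$ of Lemma~\ref{lem:expand} is $t^{O(1)}$. Let $c_0$ be a sufficiently large constant.

Suppose first that $W<c_0w\ln(t/\varepsilon)$. Then $2^{O(w)}\le(t/\varepsilon)^{O(w^2/W)}$. We have $\wt(e)\le2\ell w$ with probability at least $1/2$, so plain decoding suffices.

Now let $W\ge c_0w\ln(t/\varepsilon)$. Then $2\ell L\exp(-W/16)\le\varepsilon/2$. By Lemma~\ref{lem:expand} and linearity, some $\vm\in[W/2,2W]^\ell$ satisfies
\[
|\Adv_H(\Walk_{\vm})|\ge\frac{\varepsilon}{2L}.
\]
Run the algorithm of Theorem~\ref{thm:walk}, with parameters $W/2$, $\bar w=8w$ and $\varepsilon/(2L)$, for every $\vm\in[W/2,2W]^\ell$ and every $\vw\in[1,8w]^\ell$. These are polynomially many runs, and we cut each one off at its time bound. Output any vector found that has the right syndrome and block weights at most $8w$. By Lemma~\ref{lem:isd} there is at most one such vector.

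In case (a), $e$ is distributed as $\Walk_{\vw}$, where the entries of $\vw$ are independent Poisson variables with mean in $[w,1.39w]$. Each entry lies in $[1,8w]$ with probability at least $1-\exp(-1)-1.39/8>0.45$. So we succeed with probability at least $0.45^\ell/3$.

In case (b), $\Sph_w$ is $\Walk_{(w,\dots,w)}$ conditioned on all positions being distinct. The two laws are at statistical distance at most $\ell w^2/t$. This is $o(1)$, because $w\le W/(c_0\ln t)$. So we succeed with probability at least $1/3-o(1)$.
\end{proof}

\subsection{Exponent Analysis}

For non-negligible $\varepsilon$, Theorem~\ref{thm:fixed} runs in polynomial time when $w=O(\sqrt W)$. It is natural to ask whether the exponent $1/2$ can be raised. For transitive codes in general, this would have a consequence that involves no distinguisher at all.

\begin{theorem}[Barrier at the Exponent $1/2$]
\label{thm:barrier}
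Fix $0<c<1/2$. Consider the transitive codes of relative distance greater than $\delta$, given with their automorphisms. Suppose that a polynomial-time reduction, for each such code of length $n$, turns every distinguisher with advantage at least $1/2$ at Bernoulli rate $1/4$ into a decoder with constant success probability at Bernoulli rate $n^{c-1/2}$. Then each such code can be decoded in polynomial time, with constant success probability, from Bernoulli noise of expected weight $\Theta(n^{2c})$.
\end{theorem}

\begin{proof}
Given $C$, let $C'=\{(x,x):x\in C\}$. This code is transitive, has length $2n$, and has the same relative distance as $C$. The syndrome of $(e',e'')$ determines $e'+e''$. At rate $1/4$ this sum has independent coordinates of rate $3/8$. After adding $U_E$, it is uniform given its parity. Comparing its weight with $7n/16$ has advantage $1-o(1)$. So the reduction gives an efficient decoder for $C'$ at rate $p=(2n)^{c-1/2}$.

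Let $y$ be a codeword of $C$ with Bernoulli noise of rate $p'=p^2/(p^2+(1-p)^2)$. Build a word of length $2n$ by choosing each pair of coordinates independently. With probability $2p(1-p)$, the $j$-th pair is a random one of $(0,1)$ and $(1,0)$. Otherwise it is $(y_j,y_j)$. The result is the corresponding codeword of $C'$ with Bernoulli noise of rate exactly $p$, so we can decode it. Finally, $np'=\Theta(n^{2c})$.
\end{proof}

By comparison, generic algorithms for codes of constant rate are only known to handle $O(\log n)$ errors in polynomial time. Theorem~\ref{thm:barrier} does not exclude a better reduction that uses the randomness of a quasi-cyclic code.

\section{Search to Decision Reduction for Random Quasi-Cyclic Codes}
\label{sec:qc}

Admissibility of random quasi-cyclic codes follows from the usual Gilbert--Varshamov argument.

\begin{lemma}[Random Quasi-Cyclic Codes Are Admissible]
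\label{lem:admissible}
There is $\delta=\delta(\ell)>0$ such that, for primitive primes $t$, a random quasi-cyclic code of type $(\ell,k)$ is $\delta$-admissible with $\kappa=k+1$, except with probability $2^{-\Omega(t)}$.
\end{lemma}

\begin{proof}
Simultaneous cyclic shifts of the blocks give (A1).

Let $Q=2^{t-1}$, and let a bar denote the component in $\K$. The matrix $\bar A$ is uniform over $\K$, whether or not parities are prescribed. The code $\bar C=C\cap E$ is the kernel of $[\,\mathrm{Id}\mid\bar A\,]$ in $\K^\ell$, and $c\in C$ implies $\bar c\in\bar C$. By the Schwartz--Zippel lemma, all square minors of $\bar A$ are nonzero except with probability $O(1/Q)$. Then $\bar C$ projects bijectively onto any $k$ blocks. This gives (A2), where $|J|=\ell-k$.

A nonzero vector of $\K^\ell$ lies in $\bar C$ with probability at most $Q^{-(\ell-k)}$. If $|J|=k+1$, a nonzero vector of $\K^J$ has $Q^{\ell-k-1}$ extensions to $\K^\ell$. So it is the restriction of a word of $\bar C$ with probability at most $1/Q$.

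Choose $\delta$ so that at most $2^{t/2}$ vectors of $\F_2^n$ have weight at most $\delta t$. Take a union bound over these vectors and over $J$. Except with probability $2^{\ell+t/2}/Q$, every $c\in C$ of weight at most $\delta t$ on $I_J$ has $\bar c=0$ on $J$. The bijectivity above then gives $\bar c=0$, which means that $c$ is constant on each block. This is (A3).
\end{proof}

\begin{theorem}[Search to Decision for Random Quasi-Cyclic Codes]
\label{thm:qc}
Fix $1\le k<\ell$. Let $t$ be a primitive prime, and let $1\le w\le W\le t/4$ be integers with $w=o(t)$. Let $(X_w,X_W)$ be $(\Ber_w,\Ber_W)$, or $(\Sph_w,\Sph_W)$ with $W=O(\sqrt{t\log t})$. Suppose that $D$ has advantage at least $\varepsilon$ for $\mathrm{DQCSD}(\ell,k,X_W)$. Then $\mathrm{QCSD}(\ell,k,X_w)$, with the same distribution of $H$, can be solved with probability
\[
\Omega(\varepsilon)-2^{-\Omega(t)},
\]
using $\poly(t/\varepsilon)$ calls to $D$ and additional time $(t/\varepsilon)^{O(1+w^2/W)}$.
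\end{theorem}

\begin{proof}
Since $|\Adv_H|\le1$, we have $|\Adv_H(X_W)|\ge\varepsilon/2$ with probability at least $\varepsilon/2$ over $H$. By Lemma~\ref{lem:admissible}, the code is also admissible with probability at least $\varepsilon/2-2^{-\Omega(t)}$. Apply Theorem~\ref{thm:fixed} to each such $H$.
\end{proof}

The IND-CPA proof of HQC \cite{HQC25} rests on the decision problems of types $(2,1)$ and $(3,1)$, with prescribed parities and fixed weights of order $\sqrt t$. In the second problem a few bits of the syndrome are deleted, which can only make it harder. Both problems now follow from one search assumption.

\begin{corollary}[The Assumptions of HQC]
\label{cor:hqc}
Let $t$ range over primitive primes, and let $w=\lfloor t^{1/4}\rfloor$. Assume that no polynomial-time algorithm solves $\mathrm{QCSD}(3,1,\Sph_w)$, with uniform $A$, with non-negligible probability. Then, for every $W=\Theta(\sqrt t)$ and all prescribed parities, no polynomial-time distinguisher has non-negligible advantage for $\mathrm{DQCSD}(2,1,\Sph_W)$ or for $\mathrm{DQCSD}(3,1,\Sph_W)$.
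\end{corollary}

\begin{proof}
Here $w^2/W=O(1)$, so Theorem~\ref{thm:qc} turns such a distinguisher into a polynomial-time decoder of the same type. A uniform $A$ has the prescribed parities with probability at least $1/4$. It remains to note that a decoder of type $(2,1)$ also solves type $(3,1)$. Given $e_1+a_1e_3$ and $e_2+a_2e_3$, it recovers $e_1$ and $e_3$ from the first value, and the second value then gives $e_2$.
\end{proof}

\section{Worst to Average Case Reduction}
\label{sec:worst}

From now on the index $\ell$ may grow with $t$. A bit $e$ has \emph{bias} $\theta$ if $\E(-1)^e=\theta$. As usual, we ignore the exponentially small error made in sampling biased coins.

\begin{definition}[LPN and Ring-LPN]
An LPN sample with secret $s\in\F_2^d$ and bias $\theta$ is a pair $(u,\langle u,s\rangle+e)$, where $u$ is uniform and $e$ is an independent bit of bias $\theta$. A Ring-LPN sample with secret $s\in\Ring$ and bias $\beta$ is a pair $(a,as+e)$, where $a\in\Ring$ is uniform and the coordinates of $e$ are independent bits of bias $\beta$, independent of $a$.
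\end{definition}

A list of $\ell$ Ring-LPN samples with a uniform secret is a noisy codeword of the random quasi-cyclic code $\{(a_1s,\dots,a_\ell s):s\in\Ring\}$.

We avoid the dependence found in \cite{BRW25} by never multiplying noise in the ring. We write independent noise of small bias as a mixture of laws in which only some well-separated parities are biased. Each of these parities costs one ordinary LPN sample. A related simulation of nearly uniform noise appears in \cite{GMR24}, where the coefficient vectors remain unstructured.

\begin{theorem}[From LPN to Quasi-Cyclic Decoding]
\label{thm:lpn}
Let $t$ be a primitive prime, let $1\le d,r<t$ and $0<\theta\le1$, and put $\beta=\theta/(4dr)$. Suppose that an algorithm recovers a uniform secret from $\ell$ Ring-LPN samples of bias $\beta$ with probability $\varepsilon$. Then one call to it, and additional time $\poly(t,\ell)$, recover any secret from $\ell t$ LPN samples of dimension $d$ and bias $\theta$ with probability at least $\varepsilon-\ell t2^{-r}$.
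\end{theorem}

\begin{proof}
Regard the LPN secret $s$ as a polynomial of degree less than $d$. We show how to turn at most $t$ LPN samples into a pair $(a,y)$ within statistical distance $t2^{-r}$ of a Ring-LPN sample with secret $s$. This suffices. Indeed, we can produce $\ell$ such pairs and replace each $y$ by $y+as'$, for one uniform $s'\in\Ring$, which makes the secret $s+s'$ uniform.

\emph{Marks and clusters.} Mark each coordinate independently with probability $1/(2d)$. Give the marked coordinates independent noise of bias $\alpha=\theta/(2r)$, and give the others uniform noise. After averaging over the marks, this is independent noise of bias $\beta$.

The coordinate $(as)_i=\sum_{j<d}a_{i-j}s_j$ depends on $a$ only through the window $\{i-d+1,\dots,i\}$, taken modulo $t$. Join two marked coordinates if their windows meet, and call the connected components \emph{clusters}. A cluster of size greater than $r$ contains $r+1$ distinct marks whose successive cyclic gaps are less than $d$. So such a cluster exists with probability at most
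\[
t\Bigl(\frac{d-1}{2d}\Bigr)^{r}\le t2^{-r}.
\]
We give an exact simulation for every choice of marks that has no such cluster.

\emph{The mixture.} On a cluster $\Gamma$, the density of the noise with respect to the uniform law is
\[
\prod_{i\in\Gamma}\bigl(1+\alpha(-1)^{e_i}\bigr)
=\Bigl(1-\sum_z\frac{\alpha^{\wt(z)}}{\theta}\Bigr)
+\sum_z\frac{\alpha^{\wt(z)}}{\theta}\Bigl(1+\theta(-1)^{\langle z,e\rangle}\Bigr),
\]
where $z$ runs over the nonzero vectors supported on $\Gamma$. This is a convex combination, since
\[
\sum_z\alpha^{\wt(z)}\le(1+\alpha)^r-1\le\exp(\theta/2)-1\le\theta .
\]
For each cluster independently, select $z$ with probability $\alpha^{\wt(z)}/\theta$, and select nothing with the remaining probability. This can be done efficiently by choosing the weight first.

Let $z_1,\dots,z_h$ be the selected vectors. They have disjoint supports. Conditioned on this selection, the parities $\langle z_j,e\rangle$ are independent with bias $\theta$, and $e$ is uniform given these parities.

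\emph{Embedding the LPN samples.} Define linear maps $L_j:\Ring\to\F_2^d$ by
\[
\langle L_j(a),q\rangle=\langle z_j,aq\rangle\quad\text{for all polynomials $q$ of degree less than $d$.}
\]
Each $L_j$ is onto. Otherwise $z_j$ is orthogonal to the ideal generated by some nonzero $q$ of degree at most $t-2$. Such a $q$ is not the all-one vector, so its ideal contains $\K$. Then $z_j$ is the zero or the all-one vector, which contradicts $1\le\wt(z_j)\le r<t$.

The maps $L_j$ read disjoint sets of coordinates of $a$, because they belong to different clusters. For uniform $a$, the vectors $L_j(a)$ are therefore independent and uniform. So, in a real sample $(a,y)$ conditioned on the selection, the pairs
\[
\bigl(L_j(a),\ \langle z_j,y\rangle\bigr)=\bigl(L_j(a),\ \langle L_j(a),s\rangle+\langle z_j,e\rangle\bigr),\qquad 1\le j\le h,
\]
are independent LPN samples of bias $\theta$. Given these pairs, $(a,y)$ is uniform among the values consistent with them.

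We now reverse this description. Take $h$ input samples $(u_j,b_j)$. Choose $a$ uniformly subject to $L_j(a)=u_j$ for all $j$, and choose $y$ uniformly subject to $\langle z_j,y\rangle=b_j$ for all $j$. The pair $(a,y)$ has exactly the required conditional law.
\end{proof}

\begin{example}
The loss in bias depends on $d$ and $r$, and not on the block size. Let $\theta$ and $c>1$ be constants, and take $d=r=\lceil(\log_2t)^c\rceil$. Then $\beta=\Theta((\log t)^{-2c})$. A polynomial-time decoder at this bias and at polynomial index would solve constant-noise LPN in dimension $d$ in time $2^{O(d^{1/c})}$.
\end{example}

Theorem~\ref{thm:lpn} can be composed with the smoothing reduction of \cite{BLVW19}. We include their short argument.

\begin{corollary}[Worst-Case Hardness]
\label{cor:worst}
For constants $0<c_1\le1$ and $c_2>0$ there is a constant $c_3$ with the following property. Let $t>d$ be a primitive prime, and let $t,\ell,N\le\poly(d)$. Suppose that a polynomial-time algorithm recovers a uniform secret from $\ell$ Ring-LPN samples of bias $d^{-c_3}$ with probability at least $1/\poly(d)$. Then a randomized polynomial-time algorithm recovers $s$ from $(G,sG+e)$, with probability at least $2/3$, for
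\begin{itemize}
\item every $G\in\F_2^{d\times N}$ such that $|1-2\wt(xG)/N|\le d^{-c_1}$ for all $x\ne0$, and
\item every $s\in\F_2^d$ and every $e\in\F_2^N$ with $\wt(e)\le c_2N(\log_2d)^2/d$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume that $d$ is large. By trying all values, we may assume that $w=\wt(e)$ is known. Let $z$ be a sum of $h=\lceil2d/(c_1\log_2d)\rceil$ independent uniform unit vectors of $\F_2^N$. From the input we can compute
\[
\bigl(Gz,\ \langle sG+e,z\rangle\bigr)=\bigl(Gz,\ \langle Gz,s\rangle+\langle e,z\rangle\bigr).
\]
The Fourier coefficient of $(Gz,\langle e,z\rangle)$ at $(x,b)\in\F_2^d\times\F_2$ is $(1-2\wt(xG+be)/N)^h$. At $(0,1)$ it equals $(1-2w/N)^h\ge d^{-c_4}$, for a constant $c_4=c_4(c_1,c_2)$. For $x\ne0$ its absolute value is at most
\[
(d^{-c_1}+2w/N)^h\le d^{-c_1h/2}\le2^{-d}.
\]
By Parseval's identity and the Cauchy--Schwarz inequality, the computed pair is within statistical distance $2^{-d/2}$ of an LPN sample of bias $(1-2w/N)^h$.

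Put $c_3=c_4+2$ and $r=\lceil(\log_2d)^2\rceil$. Add independent noise to lower the bias to $\theta=4dr\cdot d^{-c_3}\le d^{-c_4}$, and apply Theorem~\ref{thm:lpn}. The total statistical error $\ell t(2^{-r}+2^{-d/2})$ is negligible, so we obtain $s$ with probability at least $1/\poly(d)$. The code has distance greater than $2w$, so we can recognize $s$ and repeat.
\end{proof}

As in \cite{BLVW19}, this worst-case problem can be solved in quasi-polynomial time. The corollary therefore supports only a mild level of hardness.

\section{Conclusion}

For random quasi-cyclic codes of fixed index over the ring of HQC, hardness of decoding at weight $\sqrt W$ implies pseudorandomness of the syndrome, up to its block parities, at weight $W$. We proved this for Bernoulli noise of rate at most $1/4$ and for fixed weights $W=O(\sqrt{t\log t})$. For growing index and noise close to uniform, quasi-cyclic decoding is also at least as hard as unstructured LPN, and it inherits the known worst-case hardness of that problem.

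Two questions remain open. The first is whether the randomness of the code can be used to remove the square root. The second is whether hardness from unstructured problems can be obtained at constant index and low noise.

\begin{thebibliography}{DDRT23}

\bibitem[ABD+18]{ABD18}
C.~Aguilar-Melchor, O.~Blazy, J.-C.~Deneuville, P.~Gaborit, and G.~Z\'emor.
Efficient encryption from random quasi-cyclic codes.
\emph{IEEE Transactions on Information Theory}, 64(5), 2018. arXiv:1612.05572.

\bibitem[ABP]{ABP}
A.~Annechini, A.~Barenghi, and G.~Pelosi.
On the hardness of decoding quasi-cyclic codes and the security of code-based public-key cryptosystems.
Politecnico di Milano repository, 11311/1301606.

\bibitem[AGN+26]{AGN26}
D.~Aggarwal, R.~Gupta, H.~H.~Nguyen, K.~Z.~Tan, and P.~N.~Vasudevan.
Towards worst-case hardness for low-noise LPN.
arXiv:2606.05834, 2026.

\bibitem[AIK09]{AIK09}
B.~Applebaum, Y.~Ishai, and E.~Kushilevitz.
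Cryptography with constant input locality.
\emph{Journal of Cryptology}, 22(4), 2009.

\bibitem[BCD22]{BCD22}
M.~Bombar, A.~Couvreur, and T.~Debris-Alazard.
On codes and learning with errors over function fields.
In \emph{CRYPTO}, 2022. arXiv:2202.13990.

\bibitem[BCD23]{BCD23}
M.~Bombar, A.~Couvreur, and T.~Debris-Alazard.
Pseudorandomness of decoding, revisited: adapting OHCP to code-based cryptography.
In \emph{ASIACRYPT}, 2023.

\bibitem[BLVW19]{BLVW19}
Z.~Brakerski, V.~Lyubashevsky, V.~Vaikuntanathan, and D.~Wichs.
Worst-case hardness for LPN and cryptographic hashing via code smoothing.
In \emph{EUROCRYPT}, 2019.

\bibitem[BRW25]{BRW25}
M.~Bombar, N.~Resch, and E.~Wiedijk.
On the independence assumption in quasi-cyclic code-based cryptography.
arXiv:2501.02626, 2025.

\bibitem[DDRT23]{DDRT23}
T.~Debris-Alazard, L.~Ducas, N.~Resch, and J.-P.~Tillich.
Smoothing codes and lattices: systematic study and new bounds.
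\emph{IEEE Transactions on Information Theory}, 69(9), 2023. arXiv:2205.10552.

\bibitem[DR22]{DR22}
T.~Debris-Alazard and N.~Resch.
Worst and average case hardness of decoding via smoothing bounds.
Cryptology ePrint Archive, 2022.

\bibitem[FS96]{FS96}
J.-B.~Fischer and J.~Stern.
An efficient pseudo-random generator provably as secure as syndrome decoding.
In \emph{EUROCRYPT}, 1996.

\bibitem[GMR24]{GMR24}
N.~Golowich, A.~Moitra, and D.~Rohatgi.
On learning parities with dependent noise.
arXiv preprint, 2024.

\bibitem[GNW11]{GNW11}
O.~Goldreich, N.~Nisan, and A.~Wigderson.
On Yao's XOR-lemma.
In \emph{Studies in Complexity and Cryptography}, LNCS 6650, Springer, 2011.

\bibitem[GV26]{GV26}
N.~Geier and P.~N.~Vasudevan.
Computational Bernoulli smoothing and worst-case errors in LPN reductions.
arXiv:2612.04023, 2026.

\bibitem[HQC25]{HQC25}
P.~Gaborit, C.~Aguilar-Melchor, N.~Aragon, et al.
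Hamming Quasi-Cyclic (HQC).
Specification, 2025.

\bibitem[KKM+17]{KKM17}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D.~Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke.
Reed--Muller codes achieve capacity on erasure channels.
\emph{IEEE Transactions on Information Theory}, 63(7), 2017.

\bibitem[Lev87]{Lev87}
L.~A.~Levin.
One-way functions and pseudorandom generators.
\emph{Combinatorica}, 7(4), 1987.

\bibitem[PB23]{PB23}
M.~Pathegama and A.~Barg.
Smoothing of binary codes, uniform distributions, and applications.
\emph{Entropy}, 25(11):1515, 2023.

\bibitem[PCB26]{PCB26}
Practical code-based cryptosystems with a search-to-decision reduction.
arXiv:2612.47245.

\bibitem[Pra62]{Pra62}
E.~Prange.
The use of information sets in decoding cyclic codes.
\emph{IRE Transactions on Information Theory}, 8(5), 1962.

\bibitem[YL24]{YL24}
H.~Yan and C.~Ling.
Smoothing linear codes by R\'enyi divergence and applications to security reduction.
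arXiv:2405.10124, 2024.

\bibitem[YZ21]{YZ21}
Y.~Yu and J.~Zhang.
Smoothing out binary linear codes and worst-case sub-exponential hardness for LPN.
In \emph{CRYPTO}, 2021.

\end{thebibliography}

\end{document}
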